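# The Codimension of Duality Gaps for Closed Convex Pairs in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

Fix two closed convex subsets of Euclidean spaces, and let a bi-affine payoff on their product vary in its $N$-dimensional space. We prove that the feasible payoffs for which the minmax equality fails form a set of zero $(N-2)$-dimensional Hausdorff measure. Those with a finite nonzero gap form a set of zero $(N-3)$-dimensional measure. No regularity is required of the two sets, and neither exponent can be lowered. Thus, among feasible payoffs, a generic Lipschitz family needs three parameters to meet a duality gap and four to meet a finite one. With these numbers of parameters, there are families of semidefinite programs in which no small perturbation removes the gap. For closed convex cones the two exceptional sets have $\sigma$-finite measure in dimensions $N-3$ and $N-4$. The last section computes their exact codimensions for semidefinite programs with independent constraints (for finite gaps, when there are at least three constraints and three degrees of freedom).

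## 1. Two theorems on the size of duality gaps

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty closed convex sets. A **game** on $(X,Y)$ is a triple $g=(A,b,c)\in\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$, with payoff
$$L(x,y):=\langle Ax+b,y\rangle+\langle c,x\rangle .$$
Games form a vector space $\mathcal G$ of dimension $N:=mn+m+n$. The **upper** and **lower values** of a game are
$$v^+:=\inf_{x\in X}\sup_{y\in Y}L(x,y),\qquad v^-:=\sup_{y\in Y}\inf_{x\in X}L(x,y).$$
The game is **minmax** if $v^+=v^-$, and **feasible** if $v^+<+\infty$ or $v^->-\infty$. These are Greco's notions [9] for the closed convex pair
$$X_g:=\{(x,Ax+b,\langle c,x\rangle):x\in X\},\qquad Y_g:=\{0\}\times Y\times\{1\}.\tag{1}$$
When $X$ is a cone and $Y=\mathbb R^m$, the two values are those of a conic program and of its dual. We study the sets
$$\operatorname{Gap}(X,Y):=\{g\text{ feasible}:v^-<v^+\},\qquad \operatorname{FGap}(X,Y):=\{g:-\infty<v^-<v^+<+\infty\}.$$

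Greco [9, Remark 2.7] observed that moving the sets of a minmax pair can destroy the minmax equality. Such failures are known to be exceptional. For conic programs they have Lebesgue measure zero: see Pataki and Tunçel [11], Schurr, Tits and O'Leary [13], and Dür, Jargalsaikhan and Still [7]. Related results on the generic closedness of linear images are due to Borwein and Moors [3] and to Dinh and Pham [5]. We determine how exceptional the failures are. Write $\mathcal H^k$ for $k$-dimensional Hausdorff measure.

**Theorem 1.1 (Gaps of closed convex pairs).** *For all nonempty closed convex sets $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$,*

(2) $\mathcal H^{N-2}(\operatorname{Gap}(X,Y))=0$,

(3) $\mathcal H^{N-3}(\operatorname{FGap}(X,Y))=0$.

*Moreover, the minmax games of finite value in which neither player has an optimal strategy form an $\mathcal H^{N-2}$-null set.*

**Theorem 1.2 (Gaps of conic and semialgebraic pairs).** *If, in addition, $X$ and $Y$ are both cones or both semialgebraic, then $\operatorname{Gap}(X,Y)$ has $\sigma$-finite $\mathcal H^{N-3}$-measure and $\operatorname{FGap}(X,Y)$ has $\sigma$-finite $\mathcal H^{N-4}$-measure (it is empty if $N=3$).*

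**Corollary 1.3 (Generic families).** *Let $X,Y$ be as in Theorem 1.1, and let $\Gamma:\mathbb R^k\to\mathcal G$ be locally Lipschitz. For Lebesgue-almost every $g\in\mathcal G$, the family $g+\Gamma(\mathbb R^k)$ misses $\operatorname{Gap}(X,Y)$ if $k\le2$, and misses $\operatorname{FGap}(X,Y)$ if $k\le3$.*

All these numbers are optimal. Let $S^\ell_+$ be the cone of positive semidefinite matrices of order $\ell$.

**Theorem 1.4 (Sharpness).**

(4) *There are closed convex sets $X_1,X_2\subset\mathbb R^4$ such that $\operatorname{Gap}(X_1,\mathbb R^2)$ has Hausdorff dimension $N-2$ and $\operatorname{FGap}(X_2,\mathbb R^2)$ has Hausdorff dimension $N-3$.*

(5) *There is an affine family of games, indexed by a closed ball of $\mathbb R^3$, such that every continuous family uniformly close to it meets $\operatorname{Gap}(S^2_+,\mathbb R)$. The same holds for $\operatorname{FGap}(S^3_+,\mathbb R^3)$ with a ball of $\mathbb R^4$. These two sets have dimensions $N-3$ and $N-4$, respectively.*

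For semialgebraic cones, the number three can be obtained by counting conditions: one on $A$, by [13], and then one each on $b$ and $c$. Statement (4) shows that such a count fails for general convex sets. The number four rests on a further fact, the differentiability of support functions along the faces of their domains (Lemma 2.3).

In the conic case we use a link, studied by Tunçel and Wolkowicz [14], between finite gaps and the failure of strict complementarity in the homogeneous problems. For the structure of individual semidefinite programs with a gap, see Pataki [10]. The parametrization of a normal bundle by the sum of point and normal goes back to Minty and Moreau. It was used for genericity questions by Drusvyatskiy and Lewis [6].

Neither closedness nor feasibility can be dropped from (2).

**(Ex A)** Take $X:=(0,\infty)$ and $Y:=\mathbb R$, as in [9, Ex B]. If $A\ne0$ and $b=0$, then $v^+=+\infty$ and $v^-=0$. These games have codimension one. □

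**(Ex B)** Take $X=Y:=\mathbb R$. If $A=0$ and $bc\neq0$, then $v^+=+\infty$ and $v^-=-\infty$. These infeasible games also have codimension one. □

We write $\delta_X^+(p):=\sup_{x\in X}\langle x,p\rangle$ and
$$\operatorname{bar}X:=\{\delta_X^+<+\infty\},\qquad X_p:=\{x\in X:\langle x,p\rangle=\delta^+_X(p)\}.$$
The asymptotic cone of $X$ is $X^\infty$, the polar of a cone $K$ is $K^-$, and $B_R$ is the closed ball of radius $R$ about $0$. Recall that $\operatorname{bar}X\subset(X^\infty)^-$. The following facts will be used.

(6) (*Moreau decomposition*) Given a closed convex cone $K$, every $z$ is uniquely $d+p$ with $d\in K$, $p\in K^-$ and $\langle d,p\rangle=0$. Both $d$ and $p$ are Lipschitz in $z$, and $d$ is the gradient of the convex function $\frac12\operatorname{dist}(z,K^-)^2$.

(7) If $X_p\ne\emptyset$, then $\delta_X^+(p)=\delta^+_{X\cap B_R}(p)$ for some integer $R$. The function $\delta^+_{X\cap B_R}$ is Lipschitz.

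(8) If $\Omega$ is null (resp. $\sigma$-finite) for $\mathcal H^k$, then $\Omega\times\mathbb R^l$ is null (resp. $\sigma$-finite) for $\mathcal H^{k+l}$.

(9) (*Eilenberg's inequality* [8, 2.10.25]) For a linear map $\pi$ between Euclidean spaces and any set $I$,
$$\int^*\mathcal H^2(I\cap\pi^{-1}(g))\,d\mathcal H^k(g)\le C(\pi,k)\,\mathcal H^{k+2}(I).$$

(10) (*Caravenna–Daneri* [4]) Let $F:\mathbb R^n\to\mathbb R$ be convex and differentiable, and disintegrate Lebesgue measure along the convex sets $\{\nabla F=d\}$. Almost every conditional measure is absolutely continuous with respect to the Hausdorff measure of the dimension of its set. In particular, a compact set which is null in each set $\{\nabla F=d\}$, for the measure of that dimension, is Lebesgue null.

## 2. Proof of Theorems 1.1 and 1.2

Call a game **degenerate** if at least one of $v^+,v^-$ is finite and there are nonzero $d\in X^\infty$, $e\in Y^\infty$ such that
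$$\langle Ad,y\rangle+\langle c,d\rangle\le0\quad\text{for all }y\in Y,\qquad \langle Ax+b,e\rangle\ge0\quad\text{for all }x\in X.\tag{1}$$
For such $d,e$ put $p:=-A^*e$ and $q:=Ad$.

A point $x\in X$ is **admissible** if $\sup_YL(x,\cdot)<+\infty$, that is, if $s':=Ax+b\in\operatorname{bar}Y$. Likewise, $y\in Y$ is admissible if $s:=-A^*y-c\in\operatorname{bar}X$.

**Lemma 2.1.** *Every game in $\operatorname{Gap}(X,Y)$ is degenerate. So is every minmax game of finite value in which neither player has an optimal strategy. In a degenerate game, all $d,e$ as in (1) satisfy:*

(2) $p\in\operatorname{bar}X$, $q\in\operatorname{bar}Y$ *and* $\langle d,p\rangle=\langle e,q\rangle=0$;

(3) $\langle b,e\rangle=\delta_X^+(p)$ *and* $\langle c,d\rangle=-\delta^+_Y(q)$;

(4) $x\in X_p$ *and* $\langle e,s'\rangle=0$ *for admissible* $x$, *while* $y\in Y_q$ *and* $\langle d,s\rangle=0$ *for admissible* $y$.

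**Proof.** By [9, Proposition 3.6], a feasible pair $(X',Y')$ of finite-dimensional closed convex sets is minmax if $X'^\infty\cap Y'^-=\{0\}$ or $Y'^\infty\cap(-X')^-=\{0\}$. Applied to the pair (1§1), this gives $d$ and $e$ for every game in $\operatorname{Gap}(X,Y)$. One of the values of such a game is finite.

If $v^+$ is finite and no $d$ exists, then the sublevel sets of $x\mapsto\sup_YL(x,\cdot)$ in $X$ are closed and have no nonzero asymptotic direction. They are compact, so $v^+$ is attained. The same argument applies to $v^-$ and $e$. This proves the second assertion.

Condition (1) says that $\delta^+_Y(q)\le-\langle c,d\rangle$ and $\delta^+_X(p)\le\langle b,e\rangle$. Hence $p$ and $q$ lie in the barrier cones. The numbers $\langle d,p\rangle$ and $\langle e,q\rangle$ are therefore nonpositive, and their sum is zero. This gives (2).

For admissible $x$,
$$0\ge\langle e,s'\rangle=\langle b,e\rangle-\langle x,p\rangle\ge\langle b,e\rangle-\delta_X^+(p)\ge0.\tag{$*1$}$$
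This and the symmetric computation give (4).

For (3), we may assume by symmetry that $v^+$ is finite. An admissible $x$ then exists, and $(*1)$ gives the first equality. If the second failed, $\sup_YL(x+\tau d,\cdot)$ would tend to $-\infty$ as $\tau\to+\infty$, which is impossible. □

By (2), the sums $z:=d+p$ and $z':=e+q$ are Moreau decompositions for $X^\infty$ and $Y^\infty$. We call
$$(z,z',\langle b,e\rangle,\langle c,d\rangle)\in\mathbb R^{n+m+2}$$
a **certificate** of the game. Replacing $(d,e)$ by $(\lambda d,\mu e)$, with $\lambda,\mu>0$, gives the certificates
$$\lambda\,(d,q,0,\langle c,d\rangle)+\mu\,(p,e,\langle b,e\rangle,0).$$
The two vectors here are nonzero and orthogonal. Thus the certificates of a degenerate game form a set of positive $\mathcal H^2$-measure.

**Lemma 2.2 (Counting games by their certificates).** *Let $K\subset\mathbb R^n$ and $K'\subset\mathbb R^m$ be closed convex cones. Let $\Omega$ be a set of points $\omega=(z,z',\beta,\gamma)\in\mathbb R^{n+m+2}$ whose Moreau decompositions $z=d+p$, $z'=e+q$ have $d,e\neq0$. Let $\mathcal A$ be a set of games, each of which solves*
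$$Ad=q,\qquad A^*e=-p,\qquad\langle b,e\rangle=\beta,\qquad\langle c,d\rangle=\gamma\tag{5}$$
*for a set of $\omega\in\Omega$ of positive $\mathcal H^2$-measure. Let $j\in\{-1,0,1\}$. If $\Omega$ is null (resp. $\sigma$-finite) for $\mathcal H^{n+m+j}$, then $\mathcal A$ is null (resp. $\sigma$-finite) for $\mathcal H^{N-3+j}$.*

**Proof.** The system (5) consists of $n+m+2$ linear equations in $(A,b,c)$. The only relation among their left sides is $\langle Ad,e\rangle=\langle A^*e,d\rangle$, and the right sides satisfy it too. So the system is consistent and has rank $n+m+1$.

By Cramer's rule and (6§1), near each $\omega$ we can express $n+m+1$ unknowns as locally Lipschitz functions of $\omega$ and the other $N-n-m-1$ unknowns. By (8§1), the set
$$I:=\{(\omega,g)\in\Omega\times\mathcal G:(5)\text{ holds}\}$$
is therefore null (resp. $\sigma$-finite) for $\mathcal H^{N-1+j}$.

Write $I$ as a countable union of sets $I_i$ of zero (resp. finite) measure. For each $l\geq1$, the games whose fibre in $I_i$ has $\mathcal H^2$-measure at least $1/l$ form a set of zero (resp. finite) $\mathcal H^{N-3+j}$-measure, by (9§1). These countably many sets cover $\mathcal A$. If $N-3+j<0$, then $\mathcal H^2(I)=0$ and $\mathcal A$ is empty. □

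For $p,s\in\operatorname{bar}X$, the directional derivative of the support function is
$$D_X(p;s):=\lim_{\tau\to+\infty}\big(\delta_X^+(\tau p+s)-\tau\delta^+_X(p)\big).$$
It is at least $\langle x,s\rangle$ for every $x\in X_p$. Let $z=d+p$ be the Moreau decomposition for $X^\infty$. Call $z$ **irregular** for $X$ if
$$D_X(p;s)>\langle x,s\rangle\quad\text{for some }x\in X_p\text{ and some }s\in\operatorname{bar}X\cap d^\perp .$$

**Lemma 2.3.** *The set $Z_X$ of irregular points is Lebesgue null in $\mathbb R^n$.*

**Proof.** The set $Z_X$ is the projection of a Borel set of triples $(z,x,s)$, so it is Lebesgue measurable. It suffices to show that its compact subsets are null.

Apply (10§1) to $F:=\frac12\operatorname{dist}(\cdot,(X^\infty)^-)^2$. The level sets of $\nabla F$ are the sets $d+C_d$, where $d\in X^\infty$ and $C_d:=(X^\infty)^-\cap d^\perp$. Fix $d$. If $p\in C_d$ and $d+p$ is irregular, then $p$ belongs to the convex cone $B:=\operatorname{bar}X\cap d^\perp\subset C_d$.

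If $\dim B<\dim C_d$, then $B$ is null in $C_d$. Otherwise, almost every $p\in B$ is a relative interior point of $B$ at which the finite convex function $\delta_X^+|_B$ is differentiable. Every $x\in X_p$ is a subgradient at $p$. Hence $D_X(p;s)=\langle x,s\rangle$ for all $s\in B$, and $d+p$ is not irregular. This includes the case $C_d=\{0\}$. Thus $Z_X$ is null in each level set. □

**Proof of Theorem 1.1.** *Gaps and non-attainment.* By Lemma 2.1 and symmetry, it suffices to show that the degenerate games with $v^+$ finite form an $\mathcal H^{N-2}$-null set. By (3), (4) and (7§1), each certificate of such a game satisfies
$$\beta=\delta^+_{X\cap B_R}(p)\ \text{ for some integer }R,\qquad\gamma=-\delta^+_Y(q).$$
The second condition places $(z,z',\gamma)$ on the graph of a Borel function, which is Lebesgue null in $\mathbb R^{n+m+1}$. For each $R$, the first makes $\beta$ a Lipschitz function of $z$. So these certificates form an $\mathcal H^{n+m+1}$-null set. Apply Lemma 2.2 with $j=1$.

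*Finite gaps.* Take a game in $\operatorname{FGap}(X,Y)$, any one of its certificates, and admissible points $x,y$. Suppose that $z\notin Z_X$ and $z'\notin Z_Y$. By (3) and (4), as $\tau\to+\infty$,
$$\inf_XL(\cdot,y+\tau e)=\langle b,y\rangle+\tau\delta_X^+(p)-\delta_X^+(\tau p+s)\ \longrightarrow\ \langle b,y\rangle-\langle x,s\rangle=L(x,y),$$
$$\sup_YL(x+\tau d,\cdot)=\langle c,x\rangle-\tau\delta^+_Y(q)+\delta_Y^+(\tau q+s')\ \longrightarrow\ \langle c,x\rangle+\langle y,s'\rangle=L(x,y).$$
Thus $v^-\ge L(x,y)\ge v^+$, a contradiction.

Hence $(z,z')$ lies in $(Z_X\times\mathbb R^m)\cup(\mathbb R^n\times Z_Y)$, which is Lebesgue null by Lemma 2.3. Both $X_p$ and $Y_q$ are nonempty, so $(\beta,\gamma)$ is given by one of countably many Lipschitz functions of $(z,z')$. The certificates therefore form an $\mathcal H^{n+m}$-null set. Apply Lemma 2.2 with $j=0$. □

For a cone, the irregular set loses a whole dimension.

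**Lemma 2.4.** *If $X$ is a closed convex cone, then $Z_X$ is covered by countably many Lipschitz hypersurfaces.*

**Proof.** Here $\operatorname{bar}X=X^-$ and $D_X=0$. So $z=d+p$ is irregular exactly when it has a *witness*, that is, a pair $(x,s)\in X\times X^-$ with
$$\langle x,p\rangle=\langle d,s\rangle=0,\qquad\langle x,s\rangle<0.$$
Fix $(x_0,s_0)$ with $\langle x_0,s_0\rangle<0$, and let $P$ be the orthogonal projection onto $s_0^\perp$. We claim that, for some $\varepsilon>0$,
$$|\langle u,s_0\rangle|\le\varepsilon\|u\|,\quad|\langle w,x_0\rangle|\le\varepsilon\|w\|,\quad\langle u,w\rangle\ge0\quad\Longrightarrow\quad\|P(u+w)\|\ge\varepsilon(\|u\|+\|w\|).\tag{$*2$}$$
Otherwise compactness gives $(u,w)\ne0$ with $u\perp s_0$, $w\perp x_0$, $\langle u,w\rangle\ge0$ and $u+w=\lambda s_0$. Taking the inner product with $u$ gives $u=0$. Taking it with $x_0$ then gives $\lambda=0$, so $w=0$. This proves the claim.

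Let $z_i=d_i+p_i$ $(i=1,2)$ have witnesses $(x_i,s_i)$ within $\varepsilon$ of $(x_0,s_0)$. Put $u:=d_1-d_2$ and $w:=p_1-p_2$. Then
$$\langle x_1,w\rangle\ge0\ge\langle x_2,w\rangle,\qquad\langle u,s_1\rangle\ge0\ge\langle u,s_2\rangle,\qquad\langle u,w\rangle\ge0 .$$
So $(*2)$ applies and gives $\|P(z_1-z_2)\|\ge\varepsilon\|z_1-z_2\|$. All points with such witnesses therefore lie on one Lipschitz graph over $s_0^\perp$. Countably many of these neighbourhoods cover $\{(x,s):\langle x,s\rangle<0\}$. □

**Proof of Theorem 1.2.** For cones, (3) gives $\beta=\gamma=0$. All certificates thus lie in $\mathbb R^{n+m}\times\{0\}$, and Lemma 2.2 with $j=0$ gives the assertion on $\operatorname{Gap}(X,Y)$. For a finite gap, the preceding proof of Theorem 1.1 shows that $z\in Z_X$ or $z'\in Z_Y$. By Lemma 2.4, these certificates have $\sigma$-finite $\mathcal H^{n+m-1}$-measure. Apply Lemma 2.2 with $j=-1$.

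If $X$ and $Y$ are semialgebraic, so are the two sets of games. An $\mathcal H^k$-null semialgebraic set is a finite union of manifolds of dimension less than $k$, so Theorem 1.1 gives the result. □

**Proof of Corollary 1.3.** Let $\mathcal A\subset\mathcal G$ be $\mathcal H^{N-k}$-null. The games $g$ for which $g+\Gamma(\mathbb R^k)$ meets $\mathcal A$ form the set $\mathcal A-\Gamma(\mathbb R^k)$. This is a locally Lipschitz image of the $\mathcal H^N$-null set $\mathcal A\times\mathbb R^k$. □

## 3. Fractal sets of gaps and gaps of convex functions

**Proof of (4) in Theorem 1.4.** Here $n=4$, $m=2$ and $N=14$. In view of Theorem 1.1, only lower bounds on the dimensions are needed.

*First step: a Cantor set.* Choose disjoint infinite sets $J_1,J_2$ of positive integers, both of density zero. Form three numbers $u,\varphi,\chi\in[0,1]$ as follows. Their binary digits outside $J_1\cup J_2$ are chosen freely. Their digits in $J_2$ are zero. In each of the three numbers, the digits in $J_1$ list all the free digits of all three, in a fixed order.

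Each number is an injective continuous function of the free digits. So $u$ ranges over a Cantor set $C$, and $\varphi,\chi$ are continuous injective functions of $u\in C$. With independent fair digits, a dyadic cube of side $2^{-k}$ has probability at most $2^{-3k+o(k)}$. Hence the graph of $(\varphi,\chi)$ has Hausdorff dimension $3$. In the same way, the graph of $\varphi$ has dimension $2$.

*Second step: the convex sets.* Let $\gamma_1,\gamma_2,\dots$ be the midpoints of the bounded complementary intervals of $C$. Put
$$\mu_i:=2^{-i}\min_{u,v\in C,\ u<\gamma_i<v}\ \min\{v-u,\tfrac12(\varphi(v)-\varphi(u))^2\}>0,$$
$$\kappa(u):=\sum_{\gamma_i<u}\mu_i,\qquad\sigma(u):=\sum_{\gamma_i<u}\mu_i\gamma_i .$$
Writing $\Delta$ for the increment from $u$ to $v$, we have
$$|\Delta\kappa|,\ |\Delta\sigma|\le\min\{|v-u|,\tfrac12(\Delta\varphi)^2\}.\tag{$*1$}$$
Define
$$d_u:=(1,\ u,\ u\kappa(u)-\sigma(u),\ 0),\qquad p_u:=(-\sigma(u),\ \kappa(u),\ -1,\ \varphi(u)).$$
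Then $\langle p_v,d_u\rangle=-\sum\mu_i|u-\gamma_i|$, where the sum is over the $\gamma_i$ between $u$ and $v$. This is zero for $v=u$ and negative otherwise.

For $h:=\chi$ or $h:=\frac12\varphi^2$, set
$$X:=\{x\in\mathbb R^4:|x_4|\le2,\ \langle p_v,x\rangle\le h(v)\text{ for all }v\in C\}.$$
Continuity for $v$ near $u$, and compactness for the other $v$, show that
$$|x_4|\le2,\quad\langle p_u,x\rangle<h(u)\quad\Longrightarrow\quad x+\tau d_u\in X\text{ for large }\tau.\tag{$*2$}$$

*Third step: the games.* Take $u\in C$, an invertible $2\times2$ matrix $Q$, and numbers $\theta,r,c_1,c_2,c_3$ with $|\theta|+|r|<1$ and $c_3>0$. Put $w:=(-u,1,0,\theta)$ and define a game on $(X,\mathbb R^2)$ by
$$Ax+b:=Q\begin{pmatrix}h(u)-\langle p_u,x\rangle\\ \langle w,x\rangle-r\end{pmatrix},\qquad\langle c,x\rangle:=c_1\langle p_u,x\rangle+c_2\langle w,x\rangle+c_3x_4 .$$
With $v_0:=c_1h(u)+c_2r$, its values are
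$$v^-=v_0-2c_3,\qquad v^+=v_0+c_3\inf\{x_4:x\in X,\ \langle p_u,x\rangle=h(u),\ \langle w,x\rangle=r\}.\tag{$*3$}$$
The formula for $v^+$ is immediate. Choosing $Q^*y=(c_1,-c_2)$ gives $v^-\ge v_0-2c_3$. Conversely, the functionals $p_u$, $w$ and $x_4$ are independent and vanish at $d_u$. By $(*2)$, for each $\varepsilon>0$ they take the values $h(u)-\varepsilon$, $r$ and $-2$ at some point of $X$. Letting $\varepsilon\to0$, with $y$ fixed, gives $v^-\le v_0-2c_3$.

The first three columns of $A$ form a matrix of rank two, whose kernel is spanned by $(1,u,u\kappa(u)-\sigma(u))$. Thus $u$ is a locally Lipschitz function of the game, and by $(*1)$ so are $\kappa(u)$ and $\sigma(u)$. The second and third columns then determine $Q$. The last column, $b$ and $c$ determine $\varphi(u),\theta,h(u),r,c_1,c_2,c_3$. All these dependences are locally Lipschitz. Consequently, for any $C'\subset C$, the games with $u\in C'$ form a set of Hausdorff dimension at least
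$$9+\dim\{(u,\varphi(u),h(u)):u\in C'\}.\tag{$*4$}$$

*Fourth step: infinite gaps.* Let $h=\chi$, and let $C'$ consist of the $u$ for which the hyperplane $\langle p_u,x\rangle=h(u)$ misses $X$. For $u\notin C'$ we have $h(u)=\delta^+_{X\cap B_R}(p_u)$ for some integer $R$, and this is a Lipschitz function of $(u,\varphi(u))$. The graph of $(\varphi,\chi)$ over $C\setminus C'$ thus has dimension at most $2$, so the graph over $C'$ has dimension $3$. For $u\in C'$, $(*3)$ gives $v^+=+\infty$ and $v^-$ finite. By $(*4)$, these games have dimension at least $12=N-2$.

*Fifth step: finite gaps.* Let $h=\frac12\varphi^2$. On the hyperplane $\langle p_u,x\rangle=h(u)$, the constraint of index $v$ reads
$$-x_1\Delta\sigma+x_2\Delta\kappa+(x_4-\varphi(u))\Delta\varphi\le\tfrac12(\Delta\varphi)^2.\tag{$*5$}$$
Take the point of this hyperplane with $x_1=0$, $x_2=r-\theta\varphi(u)$ and $x_4=\varphi(u)$. It satisfies $(*5)$ for all $v$, by $(*1)$, and $\langle w,x\rangle=r$. So $v^+$ is finite.

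For all but countably many $u$, the number $\varphi(u)$ is a limit of smaller values of $\varphi$. For these $u$, $(*1)$ and $(*5)$ force $x_4\ge\varphi(u)\ge0$ at every point of $X$ on the hyperplane. Hence $v^+\ge v_0>v^-$. By $(*4)$, these games have dimension at least $11=N-3$. □

The first part of Theorem 1.1 extends to Fenchel–Rockafellar duality.

**Proposition 3.1 (Gaps of closed convex functions).** *Let $f_1,f_2$ be proper lower semicontinuous convex functions on $\mathbb R^n,\mathbb R^m$. Replace the payoff by $f_1(x)+L(x,y)-f_2(y)$ on $\operatorname{dom}f_1\times\operatorname{dom}f_2$, so that*
$$v^+=\inf_x\big(f_1(x)+\langle c,x\rangle+f_2^*(Ax+b)\big).$$
*Then the feasible games with $v^-<v^+$ form an $\mathcal H^{N-2}$-null set.*

**Proof.** By symmetry, consider only those with $v^+$ finite. The values are those of the payoff $L(x,y)+\xi-\eta$ for $(x,\xi)\in\operatorname{epi}f_1$ and $(y,\eta)\in\operatorname{epi}f_2$. Lemma 2.1 gives nonzero asymptotic directions $(d,d_0)$ and $(e,e_0)$ of the epigraphs, with $\langle d,p\rangle=\langle e,q\rangle=0$ and
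$$\langle b,e\rangle-e_0=\delta^+_{\operatorname{dom}f_1}(p),\qquad\langle c,d\rangle+d_0=-\delta^+_{\operatorname{dom}f_2}(q).$$
These equalities imply $d,e\ne0$. Lowering $d_0$ preserves (1§2), so we may take $d_0=f_1^\infty(d)$, where $f_1^\infty$ is the recession function.

By (4§2), the supremum $\delta^+_{\operatorname{dom}f_1}(p)$ is attained, and $e_0=\langle e,s'\rangle$ for some $s'\in\operatorname{dom}f_2^*$. Also $\langle e,\cdot\rangle\le e_0$ on $\operatorname{dom}f_2^*$, because $(e,e_0)$ is an asymptotic direction of $\operatorname{epi}f_2$. Hence, for some integer $R$,
$$\langle b,e\rangle=\delta^+_{B_R\cap\operatorname{dom}f_1}(p)+\delta^+_{B_R\cap\operatorname{dom}f_2^*}(e),\qquad\langle c,d\rangle=-f_1^\infty(d)-\delta^+_{\operatorname{dom}f_2}(q).$$
These relations persist when $d$ and $e$ are rescaled. The sums $z=d+p$ and $z'=e+q$ are Moreau decompositions for the asymptotic cones of $\overline{\operatorname{dom}f_1}$ and $\overline{\operatorname{dom}f_2}$. The first right side is Lipschitz in $(z,z')$, and the second is Borel. As in the proof of Theorem 1.1, Lemma 2.2 applies with $j=1$. □

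**Remark 3.2 (For functions, three parameters suffice for a finite gap).** Take the classical example $f_1(x):=e^{-\sqrt{x_1x_2}}$ on $\mathbb R_+^2$, and $f_2:=0$ on $\mathbb R$. If $A=(0,a)$ with $a\ne0$, $b=0$ and $c_1=0$, then $v^+=1$ and $v^-=0$. These games have codimension three, so (3§1) does not extend to functions. □

## 4. The exact codimension for semidefinite pairs

Put $t_k:=k(k+1)/2$. Let $X:=S_+^\ell$ in the space $H$ of symmetric matrices, so that $n=t_\ell$. Let $Y:=\mathbb R^m$ and $m':=n-m$. In this section only games with $A$ surjective are considered. All sets are semialgebraic, and we use the usual rules for their dimensions [2]. Counting dimensions by ranks follows Alizadeh, Haeberly and Overton [1].

**Theorem 4.1 (Codimension of semidefinite duality gaps).** *Among games with $A$ surjective, if $1\le m\le n-1$, then*
$$\operatorname{codim}\operatorname{Gap}(S^\ell_+,\mathbb R^m)=3+\min_{1\le r\le\ell-1}\min\{|m-t_r|,\ |m'-t_r|\}.\tag{1}$$
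*If $3\le m\le n-3$, then*
$$\operatorname{codim}\operatorname{FGap}(S^\ell_+,\mathbb R^m)=3+\min_{\substack{i,j\ge1\\ i+j<\ell}}\big(t_{\ell-i-j}+(m-t_{\ell-j})_++(m'-t_{\ell-i})_+\big).\tag{2}$$

In particular, gaps have codimension three exactly when $m$ or $n-m$ is a triangular number.

We first put the problem in symmetric form. Let $E:=\ker A$ and choose $a$ with $Aa+b=0$. Call $x\in(a+E)\cap X$ *primal feasible* and $z\in(c+E^\perp)\cap X$ *dual feasible*. Taking infima over these sets,
$$v^+=\inf\langle c,x\rangle,\qquad v^-=\langle a,c\rangle-\inf\langle a,z\rangle .$$
If both sets are nonempty, then $v^+-v^-=\inf\langle x,z\rangle$.

The maps sending $(A,a,c)$ to $(A,-Aa,c)$ and to $(E,a,c)$ have fibres of constant dimension. We may therefore compute codimensions among the triples $(E,a,c)$, which form a manifold of dimension $mm'+2n$. Both kinds of gap are unaffected by changing $a$ modulo $E$ or $c$ modulo $E^\perp$. They are also preserved by the symmetry $(E,a,c)\mapsto(E^\perp,c,a)$, which exchanges $m$ and $m'$.

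A **frame of type** $(i,j)$ is a triple $(d,w,E)$ in which $d,w\in X$ have trace one and ranks $i,j$, and $d\in E\subset w^\perp$. By Lemma 2.1, with $w$ proportional to $A^*e$, every triple with a gap has a frame such that
$$\langle c,d\rangle=\langle a,w\rangle=0.\tag{3}$$
Put $k:=\ell-i-j$. The pairs $(d,w)$ depend on $ij+ik+jk+t_i+t_j-2=n-t_k-2$ parameters, and $E$ then depends on $(m-1)(m'-1)$. So the frames of type $(i,j)$ have dimension
$$mm'-t_k-1.\tag{4}$$

Split $\mathbb R^\ell$ orthogonally into the range of $d$, a middle space of dimension $k$, and the range of $w$. Let $H_{11},H_{12},\dots,H_{33}$ be the corresponding blocks of $H$, and set
$$T:=H_{11}+H_{12},\qquad M:=H_{22},\qquad O:=H_{13},\qquad T':=H_{23}+H_{33}.$$
Under (3), primal feasible points lie in $T+M$ and dual feasible points lie in $T'+M$. A subscript $M$ denotes the middle block. Conditions on it are void when $k=0$. If $x\in T+M$ and $x_M\succ0$, then $x+\tau d$ is positive semidefinite of rank $i+k$ for large $\tau$, by the Schur complement.

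For a subspace $V$ with $d\in V\subset w^\perp$, counting in $w^\perp/\mathbb Rd$ gives
$$\dim(E\cap V)\ge1+(\dim V-m)_+,\qquad\operatorname{codim}(E+V)\ge1+(m-\dim V)_+ ,\tag{5}$$
with equality for generic $E$. The same holds with $E^\perp,m'$ in place of $E,m$ when $w\in V\subset d^\perp$. Call a frame **generic** if equality holds whenever $V$ is a sum of blocks. Generic frames still have dimension (4).

**Lemma 4.2 (Recovering the frame).** *Take a generic frame with $t_i\le m$ and $t_j\le m'$. Let $a\in T+M$ and $c\in T^\perp$ have $a_M,c_M\succ0$. Then $v^+$ is finite, and no other frame with the same $E$ satisfies (3).*

**Proof.** The point $a+\tau d$ is primal feasible for large $\tau$. Every primal feasible $x$ has $\langle c,x\rangle=\langle c_M,x_M\rangle\ge0$. So $v^+$ is finite.

Let $(d',w',E)$ satisfy (3). Since $d'\succeq0$ and $d'\perp w$, we have $d'\in T+M$. Then $\langle c_M,d'_M\rangle=0$ gives $d'_M=0$, so $d'\in E\cap H_{11}=\mathbb Rd$. Since $w'\succeq0$ is orthogonal to $a+\tau d$, we have $w'\in E^\perp\cap H_{33}=\mathbb Rw$. □

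**Proof of (1).** *Lower bound.* By symmetry, consider a gap with $v^+$ finite, and take a frame satisfying (3). Let $x$ be primal feasible of maximal rank $r$, with range $U$. Then $U$ contains the range of $d$ and is orthogonal to the range of $w$. So $1\le r\le\ell-1$ and $r=i+h$ with $0\le h\le k$. Given the frame, $U$ depends on $h(k-h)$ parameters.

Let $V$ be the space of symmetric matrices with range in $U$. Let $V_0\subset V$ consist of those whose compression to $U\cap\ker d$ vanishes. Their dimensions are $t_r$ and $t_r-t_h$. Clearly $a\in E+V$. For $u\in E\cap V_0$, the point $x+u+\tau d$ is primal feasible for large $\tau$. As $v^+$ is finite, this forces $c\perp E\cap V_0$.

By (4) and (5), the triples in question have codimension at least
$$3+t_k-h(k-h)+(m-t_r)_++(t_r-t_h-m)_+ .$$
Since $t_k-h(k-h)=t_h+t_{k-h}$, this is at least $3+|m-t_r|$.

*Upper bound.* By symmetry, let the minimum in (1) be $|m-t_r|$. Put $k:=0$ if $m\ge t_r$, and $k:=1$ otherwise. Put $i:=r-k\geq1$ and $j:=\ell-r$. Minimality gives $t_i\le m$. We also have
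$$m<\dim T+ij.\tag{$*1$}$$
For $k=1$ this holds because $\dim T=t_r-1\ge m$. For $k=0$ and $j\ge2$, minimality gives $m-t_r\le r<ij$. For $k=0$ and $j=1$, the inequality could fail only if $m'=1$. But then the minimum in (1) is zero, so $m=t_r$ and $(*1)$ holds again. Note that $(*1)$ implies $t_j\le m'$.

Take a generic frame of type $(i,j)$ and $a,c$ as in Lemma 4.2, and add arbitrary elements of $E$ and $E^\perp$ to them. The pairs $(a,c)$ so obtained fill a nonempty open subset of $(E+T+M)\times(E\cap T)^\perp$, and $v^+$ is finite for all of them. Dual feasibility requires
$$c\in E^\perp+T'+M=(E\cap(T+O))^\perp .$$
By (5) and $(*1)$, this is a proper subspace of $(E\cap T)^\perp$. Off this subspace we have $v^-=-\infty$, so there is a gap.

Each resulting triple determines its frame, by Lemma 4.2. By (4) and (5), these triples have codimension
$$3+t_k+(m-t_r)_++(t_r-t_k-m)_+=3+|m-t_r|.\qquad\square$$

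For a type with $k\ge1$, put $\alpha:=m-t_{\ell-j}$ and $\beta:=m'-t_{\ell-i}$, and call $t_k+\alpha_++\beta_+$ its **cost**. The block decomposition gives
$$\alpha+\beta=ij-t_k.\tag{6}$$

**Lemma 4.3.** *If $m,m'\ge3$, some type of least cost has $\alpha<ij$ and $\beta<ij$.*

**Proof.** By symmetry, suppose that a type of least cost has $\alpha\ge ij$. Then $\beta\le-t_k$, and the cost is $t_k+\alpha$.

*First case:* $j=1$. Here $\alpha=\ell-m'\ge i$, so $m'\le k+1$. The type $(\ell-2,1)$ has cost $1+\alpha+(m'-3)<t_k+\alpha$, a contradiction.

*Second case:* $j\ge2$ and $\alpha\le k$. Then $k\ge2$. For the type $(i+1,j-1)$, the number $k$ is unchanged and the new $\alpha$ is $\alpha-(i+k+1)<0$. The new $\beta$ is $\beta+j+k\le j+k-t_k<j\le\alpha$. The cost decreases, again a contradiction.

*Third case:* $j\ge2$ and $\alpha\ge k+1$. The type $(i,j-1)$ has the same $\beta$, and its cost is $t_k+\max\{k+1,\alpha-i\}$. Minimality forces $\alpha=k+1$. The new type then also has least cost, and its $\alpha$ and $\beta$ are both negative. □

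**Proof of (2).** *Lower bound.* Take a finite gap and a frame satisfying (3). For feasible $x,z$ we have $0<\langle x,z\rangle=\langle x_M,z_M\rangle$, so $k\ge1$. Moreover $a\in E+T+M$ and $c\in E^\perp+T'+M$. By (4) and (5), the codimension is at least $3+t_k+\alpha_++\beta_+$.

*Upper bound.* Take a generic frame of the type given by Lemma 4.3. By (6), $\alpha,\beta>-t_k$. In particular $t_i\le\dim T<m$ and $t_j\le\dim T'<m'$.

Let $P$ and $D$ be the projections to $M$ of $E\cap(T+M)$ and $E^\perp\cap(T'+M)$. They are orthogonal to each other. Since $d$ and $w$ project to zero, (5) and (6) give
$$\dim P+\dim D\le(-\alpha)_++(-\beta)_+<t_k.\tag{$*2$}$$

Choose $a\in T+M$ and $c\in T'+M$ with $a_M,c_M\succ0$. Both problems are feasible, and
$$v^+-v^-\ge\inf\{\langle\xi,\zeta\rangle:\xi\in a_M+P,\ \zeta\in c_M+D,\ \xi,\zeta\succeq0\}.$$
On this set $\langle\xi,\zeta\rangle=\langle\xi,c_M\rangle+\langle a_M,\zeta\rangle-\langle a_M,c_M\rangle$. This function has compact sublevel sets there, so the infimum is attained.

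The orthogonal pairs $\xi,\zeta\succeq0$ form a set $\mathcal C$ of dimension $t_k$, by (6§1). If the infimum is zero, then $(a_M,c_M)\in\mathcal C+(P\times D)$. By $(*2)$, this set has dimension less than $2t_k$. So the gap is positive for a nonempty open set of choices.

Adding elements of $E$ and $E^\perp$, we obtain finite gaps on a nonempty open subset of $(E+T+M)\times(E^\perp+T'+M)$. By Lemma 4.2, each of these triples determines its frame. By (4) and (5), their codimension is $3+t_k+\alpha_++\beta_+$. □

**Remark 4.4 (Finite gaps are rare for large matrices).** By (6), the cost of a type is at least $\max\{t_k,ij\}\ge\max\{t_k,\ell-k-1\}$. Hence the codimension in (2) is at least $\ell+2-\sqrt{2\ell}$. □

**Proof of (5) in Theorem 1.4.** Formula (1) gives codimension $3$ for $(\ell,m)=(2,1)$, and formula (2) gives codimension $4$ for $(\ell,m)=(3,3)$. Let $k$ be this codimension. The set of gaps in question contains a smooth manifold of codimension $k$. Near one of its points $g_0$, this manifold is the zero set of a submersion $\Phi$ with values in $\mathbb R^k$.

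Choose an affine map $\Gamma:\mathbb R^k\to\mathcal G$ with $\Gamma(0)=g_0$ such that $\Phi\circ\Gamma$ has the identity as its derivative at $0$. For small $\rho>0$ we have $\|u-\Phi(\Gamma(u))\|\le\rho/2$ on $B_\rho$. If $\Gamma'$ is continuous and uniformly close to $\Gamma$ on $B_\rho$, then $u\mapsto u-\Phi(\Gamma'(u))$ maps $B_\rho$ into itself. Brouwer's theorem gives a point $u$ with $\Phi(\Gamma'(u))=0$, and the game $\Gamma'(u)$ has the required gap. □

## References

[1] F. Alizadeh, J.-P. A. Haeberly, M. L. Overton: Complementarity and nondegeneracy in semidefinite programming, Math. Program. 77 (1997) 111–128.

[2] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[3] J. M. Borwein, W. B. Moors: Stability of closedness of convex cones under linear mappings, J. Convex Analysis 16 (2009) 699–705.

[4] L. Caravenna, S. Daneri: The disintegration of the Lebesgue measure on the faces of a convex function, J. Funct. Anal. 258 (2010) 3604–3661.

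[5] S. T. Dinh, T.-S. Pham: Stability of closedness of closed convex sets under linear mappings, J. Convex Analysis 28 (2021) 1281–1291.

[6] D. Drusvyatskiy, A. S. Lewis: Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011) 2519–2527.

[7] M. Dür, B. Jargalsaikhan, G. Still: Genericity results in linear conic programming – a tour d'horizon, Math. Oper. Res. 42 (2017) 77–94.

[8] H. Federer: Geometric Measure Theory, Springer, New York (1969).

[9] G. H. Greco: Minmax convex pairs, J. Convex Analysis 13 (2006) 101–111.

[10] G. Pataki: On positive duality gaps in semidefinite programming, arXiv:1812.11796.

[11] G. Pataki, L. Tunçel: On the generic properties of convex optimization problems in conic form, Math. Program. 89 (2001) 449–457.

[12] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[13] S. P. Schurr, A. L. Tits, D. P. O'Leary: Universal duality in conic convex optimization, Math. Program. 109 (2007) 69–88.

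[14] L. Tunçel, H. Wolkowicz: Strong duality and minimal representations for cone optimization, Comput. Optim. Appl. 53 (2012) 619–648.
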